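# Forcing an Unused Message: A Short Proof of Van Ommen's Partition Matroid Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In several classes of coarse data problems, worst-case optimal strategies are described by the RCAR condition. Van Ommen showed that if the possible observations induce a homogeneous colouring but do not form a partition matroid, then for some distribution of the outcomes, one observation is left unused by every RCAR strategy. This paper gives a short, self-contained proof. The distribution is written down explicitly, and a union bound replaces the case distinction, perturbation and greedy construction of the original argument.

**Keywords:** coarse data; RCAR condition; partition matroids; union bound.

## 1. Introduction

Imagine that a quizmaster sees a random outcome and tells us only a set that contains it. The set, called a *message*, must come from a list fixed in advance. If he wants to keep us as uncertain as possible, will he have a use for every message on the list?

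**Example 1** *A prize lies behind one of four doors in a row. The quizmaster must name two adjacent doors, one of which hides the prize, so his messages are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. If the prize is usually behind an outer door, is there any point in announcing $\{2,3\}$?*

Van Ommen et al. (2016) studied such problems as zero-sum games. For logarithmic loss, among other settings, they characterized the quizmaster's optimal strategies by the *RCAR (reverse coarsening at random) condition*. Van Ommen (2017), drawing on Van Ommen (2015, Chapter 7), then showed that when the messages form a partition matroid, some RCAR strategy always uses all of them. His Theorem 2 is a converse: among message structures that induce a homogeneous colouring, only partition matroids have this property for every distribution of the outcomes.

The proof given there, the only one we know of, works backwards. It separates two ways of failing to be a partition matroid, and perturbs a uniform vector differently for each. A greedy algorithm then raises the entries of this vector, a strategy is built from the result, and the distribution of the outcomes is read off from that strategy. Finally, the two cases are revisited to check that two outcomes of one colour still have different entries.

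In this paper we choose the distribution first, putting a large weight on one outcome of each colour. A union bound then replaces all of the steps above. We retain the closing idea of Van Ommen's proof: a message whose constraint is slack is never used, and by uniqueness of the RCAR vector, one such message serves for all strategies. We also prove this uniqueness, so that the argument depends on no cited result.

Sections 2 and 3 recall RCAR strategies and induced colourings. Section 4 states the theorem and describes the construction, and Section 5 concludes. The proofs are in Appendix A.

## 2. RCAR Strategies

We use the setting of Van Ommen et al. (2016). The outcome space $\mathcal{X}$ is a finite set of size $n \geq 1$. A *message structure* $\mathcal{Y}$ is a family of subsets of $\mathcal{X}$ whose union is $\mathcal{X}$, and a *marginal* $p$ is a strictly positive distribution on $\mathcal{X}$. A *strategy* is a joint distribution $P$ of an outcome $X \sim p$ and a message $Y \in \mathcal{Y}$ such that $X \in Y$ with probability one. For a vector $q \in \mathbf{R}^{\mathcal{X}}$ and a set $y \subseteq \mathcal{X}$, write $q(y) = \sum_{x \in y} q_x$.

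A strategy $P$ is an *RCAR strategy*, with *RCAR vector* $q \in [0,1]^{\mathcal{X}}$, if

$$
P(x,y) = q_x P(y) \quad \text{and} \quad q(y) \leq 1 \qquad \text{for all } y \in \mathcal{Y} \text{ and } x \in y. \tag{1}
$$

The equality says that $P(x \mid y) = q_x$ whenever $P(y) > 0$. The condition does not involve the loss function, so we will not need to specify one.

Summing the equality in (1) over the messages that contain a fixed outcome $x$ gives

$$
p_x = q_x \, P(x \in Y), \qquad \text{and so} \quad q_x \geq p_x > 0. \tag{2}
$$

Summing it over the outcomes in a fixed message $y$ gives $P(y) = q(y)P(y)$, so that

$$
P(y) = 0 \quad \text{whenever } q(y) < 1. \tag{3}
$$

We need one further fact, which is known from Van Ommen et al. (2016).

**Lemma 1 (Uniqueness)** *For given $\mathcal{Y}$ and $p$, all RCAR strategies have the same RCAR vector.*

We prove it by the standard argument for uniqueness of proportionally fair allocations; see for example Nicosia et al. (2015, Theorem 1).

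RCAR strategies exist for every $\mathcal{Y}$ and $p$ (Van Ommen et al., 2016, Lemma 11). Our argument does not use this, but it shows that the theorem below is not vacuous, so a proof is recalled at the end of Appendix A.

## 3. Induced Colourings

The next definitions are those of Van Ommen (2017). Suppose that the system

$$
q(y) = 1 \quad \text{for all } y \in \mathcal{Y} \tag{4}
$$

has a strictly positive solution. Give outcomes $x$ and $x'$ the same *colour* exactly when $q_x = q_{x'}$ in every such solution. The resulting partition of $\mathcal{X}$ is the *induced colouring*. It is *homogeneous* if, for each colour, all messages contain equally many outcomes of that colour.

A *transversal* of a partition is a set with exactly one element from each class. We call $\mathcal{Y}$ a *partition matroid* if it is the family of all transversals of some partition of $\mathcal{X}$ into nonempty classes.

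**Example 1 (continued)** *The positive solutions of (4) are the vectors $(a, 1-a, a, 1-a)$ with $0 < a < 1$. The colour classes are therefore $\{1,3\}$ and $\{2,4\}$, and the colouring is homogeneous. Three of its four transversals are messages; $\{1,4\}$ is not.*

## 4. Partition Matroids

On a partition matroid with classes $S_1, \ldots, S_k$, the quizmaster can follow this recipe of Van Ommen (2017). He completes the true outcome to a message by drawing independently from each other class $S_i$, according to $p$ conditioned on $S_i$. With $q_x = p(S_i)$ for $x \in S_i$, this gives $P(x,y) = q_x \prod_{x' \in y} (p_{x'}/q_{x'})$ for $x \in y$. As $q(y) = 1$ for all messages, the strategy is RCAR, and it uses every message. The theorem says that no other structure with a homogeneous induced colouring allows this for all marginals.

**Theorem 2 (Van Ommen, 2017)** *Let $\mathcal{Y}$ be a message structure that induces a homogeneous colouring and is not a partition matroid. Then for some marginal $p$ and some message $y \in \mathcal{Y}$, every RCAR strategy $P$ has $P(y) = 0$.*

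The proof takes a transversal $T$ of the colouring that contains no message, and uses the marginal

$$
p_x \propto \begin{cases} n & \text{for } x \in T; \\ 1 & \text{for } x \notin T. \end{cases} \tag{5}
$$

If the RCAR vector were constant on each colour class, then by (2), each outcome outside $T$ would appear in the message with probability at most $1/n$. But there are fewer than $n$ such outcomes, and every message contains one of them.

**Example 1 (continued)** *For $T = \{1,4\}$ we get $p = (4,1,1,4)/10$. The strategy that uses only $\{1,2\}$ and $\{3,4\}$ is RCAR, with $q = (4,1,1,4)/5$. Since $q_2 + q_3 < 1$, no RCAR strategy announces $\{2,3\}$.*

**Example 2 (A repeated colour)** *Let $\mathcal{Y} = \{\{1,2\},\{1,3\},\{2,3\}\}$. All three outcomes have the same colour, so we may take $T = \{1\}$ and $p = (3,1,1)/5$. The RCAR vector is $q = (3,2,2)/5$, with $\{1,2\}$ and $\{1,3\}$ each announced half of the time. Again $q_2 + q_3 < 1$.*

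These two examples fall under different cases of the original proof. Asking for a transversal that *contains* no message covers both cases at once.

## 5. Conclusion

When the induced colouring is homogeneous, a message structure that is not a partition matroid has a transversal containing no message. We have seen that weighting any such transversal by a factor $n$ forces some message out of all RCAR strategies. This proves Van Ommen's theorem in full, with an explicit marginal that takes only two values.

## Appendix A. Proofs

**Proof [Lemma 1]** Let $P$ and $P'$ be RCAR strategies with vectors $q$ and $q'$, both positive by (2). Using (2) for $P$ and the inequality in (1) for $q'$,

$$
\sum_x p_x \frac{q'_x}{q_x} = \sum_x q'_x \, P(x \in Y) = \sum_y P(y)\, q'(y) \leq 1.
$$

By symmetry, also $\sum_x p_x q_x / q'_x \leq 1$. Adding the two inequalities and subtracting $2\sum_x p_x = 2$ gives $\sum_x p_x (q_x - q'_x)^2/(q_x q'_x) \leq 0$. Hence $q = q'$. ■

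**Proof [Theorem 2]** Each colour occurs in some message, so by homogeneity it occurs in all of them. A transversal of the colouring that contains a message is therefore equal to that message. If every transversal were a message, then by homogeneity every message would be a transversal, and $\mathcal{Y}$ would be a partition matroid. So some transversal $T$ contains no message. Define $p$ by (5), and let $P$ be an RCAR strategy for $p$, with vector $q$.

Suppose that $q(y) = 1$ for all $y \in \mathcal{Y}$. Then $q$ is a positive solution of (4), so it is constant on each colour class. For $x \notin T$, let $t$ be the element of $T$ with the same colour as $x$. By (2), $q_x = q_t \geq p_t = n p_x$. Since every message has an element outside $T$,

$$
1 \leq \sum_{x \notin T} P(x \in Y) = \sum_{x \notin T} \frac{p_x}{q_x} \leq \frac{n - |T|}{n} < 1,
$$

a contradiction.

So by (1), some message $y$ has $q(y) < 1$. By Lemma 1, every RCAR strategy has this same vector $q$, and by (3) it gives $y$ probability zero. ■

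**Remark (Existence of RCAR strategies)** The following variational argument is familiar from the entropy of antiblocking pairs (Csiszár et al., 1990), where factorizations of the form (2) also appear. For a distribution $r$ on $\mathcal{Y}$, put $a_x = \sum_{y \ni x} r_y$. By compactness, we can choose $r$ to maximize $\prod_x a_x^{p_x}$. The messages cover $\mathcal{X}$, so the maximum is positive and we may set $q_x = p_x/a_x$.

As $r$ moves towards the point mass on a message $y$, the one-sided derivative of $\sum_x p_x \log a_x$ is $q(y) - 1$. Thus $q(y) \leq 1$ for every message. Since $\sum_y r_y q(y) = \sum_x a_x q_x = 1$, equality holds whenever $r_y > 0$. Now set $P(x,y) = q_x r_y$ for $x \in y$, and $P(x,y) = 0$ otherwise. This $P$ has marginals $p$ and $r$, and satisfies (1).

## References

I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10:27–40, 1990.

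G. Nicosia, A. Pacifici, and U. Pferschy. Price of fairness for allocating a bounded resource. arXiv:1508.05253, 2015.

T. van Ommen. *Better predictions when models are wrong or underspecified*. PhD thesis, Leiden University, 2015.

T. van Ommen. Computing minimax decisions with incomplete observations. In *Proceedings of the Tenth International Symposium on Imprecise Probability: Theories and Applications (ISIPTA)*, volume 62 of *Proceedings of Machine Learning Research*, pages 358–369, 2017.

T. van Ommen, W. M. Koolen, T. E. Feenstra, and P. D. Grünwald. Robust probability updating. *International Journal of Approximate Reasoning*, 74:30–57, 2016.
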